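# Anytime Generalization of Cold Start Streaming Learning for Deep Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A streaming learner may receive its data in any order and may be evaluated at any moment. The generalization theorem of Wolfe and Kyrillidis (2022) for Cold Start Streaming Learning (CSSL) covers neither requirement. It concerns a random iterate, its proof needs i.i.d. data, and its remainder grows with the stream length $n$ and the number $B$ of replay samples per step.

We prove bounds for deep ReLU networks that hold with high probability for all iterates at once. On i.i.d. streams, the remainder after $t$ examples is $\tilde O(S^2/t)$, where $S$ is the normalized radius of the Neural Tangent Random Feature (NTRF) class. This holds for every $B$ and every buffer capacity $C$. On arbitrarily ordered streams, reservoir eviction and a projection that is idle on well-separated data give the remainder
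$$\tilde O\big(S^2/C+S/(B+1)+S^{3/2}/\sqrt t\big).$$
A lower bound for ReLU networks matches all three terms up to logarithmic factors.

## 1 Introduction

**Background.** CSSL trains a network from random initialization. At each step, it combines one new example with $B$ replayed ones and augments all of them. Consider depth $L$, width $m$ and perturbations of squared norm at most $\Xi$. Wolfe and Kyrillidis (2022, Theorem 1) bound the error of a uniformly random iterate by
$$4\hat\varepsilon+\sqrt{\frac{2\log(1/\delta)}{n}}+O\left(\frac{(1+\Xi)^{3/4}B^{1/2}n+R^2}{L^2\log^{3/2}m}\right),$$
where $\hat\varepsilon$ is the best training loss in the NTRF class of radius $R/m$. At fixed depth, the last term is small only for widths exponential in $n^{2/3}$.

Without replay or augmentation, Chen et al. (2021) obtain a $1/n$ rate at polylogarithmic width. Their result also concerns a random iterate and i.i.d. data.

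**This Work.** We control every iterate, and we compete with the larger NTRF class of radius $R/\sqrt m$.

- For i.i.d. streams, Theorem 1 gives a fast rate that is independent of $C$ and only logarithmic in $B$. To our knowledge, this high-probability bound for all iterates is new even for plain SGD on deep ReLU networks.
- For arbitrary orders, Theorem 2 bounds the error on the mixture of all distributions seen so far.
- Theorem 3 shows that the rate of Theorem 2 is tight for this algorithm, and that uniform eviction fails under arbitrary orders.

| Result | Replay | Order | Iterate | Remainder |
|---|---|---|---|---|
| Cao and Gu (2019) | no | i.i.d. | random | $\tilde O(S/\sqrt n)$ |
| Chen et al. (2021) | no | i.i.d. | random | $O((S^2+\log\frac1\delta)/n)$ |
| Wolfe and Kyrillidis (2022) | yes | i.i.d. | random | grows with $n,B$ |
| Theorem 1 | yes | i.i.d. | all | $\tilde O(S^2/t)$ |
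| Theorems 2, 3 | yes | any | all | $\tilde\Theta\big(\frac{S^2}{C}+\frac{S}{B+1}+\frac{S^{3/2}}{\sqrt t}\big)$ |

Here $S$ is of order $LR\sqrt{1+\Xi}$.

## 2 Related Work

**NTRF Analysis.** We use the linearization estimates of Cao and Gu (2019). We also use the insight of Ji and Telgarsky (2020) and Chen et al. (2021) that the linearization error need not be as small as the target loss. Later fast rates concern averages over full-batch iterates (Li et al., 2025) or regression at polynomial width (Zhou et al., 2026).

**Last Iterates.** Comparing suffix averages with earlier iterates is due to Shamir and Zhang (2013). Attia et al. (2025) and Schliserman and Koren (2026) prove fast last-iterate rates in expectation, for convex losses and fresh samples. The latter paper also bounds displacement by accumulated loss, as we do. With replay, the iterate depends on the very data being sampled, and handling this dependence is the main difficulty in Theorem 1.

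**Continual Learning.** Evron et al. (2023) study separable linear classification, and Taheri et al. (2025) study networks on orthogonal cluster tasks without replay. Gong et al. (2026) bound the generalization gap of replay by information-theoretic quantities. Chen et al. (2022) prove memory lower bounds for continual PAC learning. These works do not bound the error of each iterate of a replay update.

**Concentration.** Lemma 4 is a localized optimistic bound in the spirit of Srebro et al. (2010). Its proof uses the PAC-Bayes margin method (Langford and Shawe-Taylor, 2002; Catoni, 2007). Splitting time into residue classes is a standard device for delays (Weinberger and Ordentlich, 2002).

## 3 Methodology

**Network.** Let $L\ge2$, $m\ge3$ and
$$f_{\mathbf W}(x)=\sqrt m\,W_L\sigma(W_{L-1}\cdots\sigma(W_1x)),$$
where $\sigma$ is the ReLU and $x\in\mathbb R^d$. The initial entries are independent centered Gaussians, with variance $2/m$ in hidden layers and $1/m$ in the last layer. Any fixed nonempty set of layers may be trained. Gradients and displacements refer to those layers. The loss is $\ell(z)=\log(1+e^{-z})$.

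**Algorithm 1 (CSSL).** Fix $B\ge0$ and $C\ge1$, and let $\mathcal R_0=\emptyset$. For $t=0,\dots,n-1$:

1. Take the new example $(x_{t+1},y_{t+1})$ and, if $t\ge1$, $B$ independent uniform draws from $\mathcal R_t$.
2. Perturb each input. We call the resulting pairs $(x+\xi,y)$ *presented examples*.
3. Set $\mathbf W^{(t+1)}=\mathbf W^{(t)}-\eta\sum\nabla\ell(yf_{\mathbf W^{(t)}}(x+\xi))$, summing over these pairs.
4. Store the new example, and evict one entry if there are more than $C$. This gives $\mathcal R_{t+1}$.

**Eviction.** *Uniform eviction*, the rule analyzed by Wolfe and Kyrillidis, removes a uniformly random entry. *Reservoir eviction* (Vitter, 1985) removes a uniformly random old entry with probability $C/(t+1)$, and removes the new entry otherwise. It makes $\mathcal R_t$ a uniform subset of the first $t$ examples. Under both rules, $|\mathcal R_t|=N_t:=\min(t,C)$.

## 4 Theoretical Results

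### 4.1 Preliminaries and Definitions

**Assumption 1.** The examples $(x_t,y_t)\sim\mathcal D_t$ are independent of each other and of the initialization, with $\|x_t\|_2=1$ and $y_t=\pm1$. At each presentation, $\xi$ is drawn afresh from a fixed law that may depend on $(x,y)$, and $\|\xi\|_2^2\le\Xi$.

Point masses are allowed, so every fixed ordering of a dataset is covered. Inputs need not be separated. Wolfe and Kyrillidis call their perturbations arbitrary, but some link between training and test perturbations is needed: a perturbation of norm two can move an input onto one of the opposite class.

**Risks.** As in their work, risks include augmentation:
$$L^{0-1}_{\mathcal D}(\mathbf W)=\Pr[yf_{\mathbf W}(x+\xi)\le0],\qquad L_{\mathcal D}(f)=\mathbb E\,\ell(yf(x+\xi)).$$
We write $\bar{\mathcal D}_t=\frac1t\sum_{i\le t}\mathcal D_i$.

**Neural Tangent Random Feature.** For $R\ge1$, let
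$$\mathcal F=\big\{f_{\mathbf W^{(0)}}+\langle\nabla f_{\mathbf W^{(0)}},\mathbf U\rangle:\ \max_l\|U_l\|_F\le R/\sqrt m\big\}.$$

**Parameters.** Fix $\alpha,\delta\in(0,\frac12]$. For sufficiently large absolute constants $c_0,c_1$, put
$$G=c_0\sqrt{L(1+\Xi)},\qquad S=G\sqrt L\,R,\qquad h=\eta(B+1)G^2m,$$
$$\Lambda=c_1\log\frac{n(B+1)}{\alpha\delta},\qquad\theta=\frac{\alpha}{\Lambda^2}.$$
Thus $h$ is the normalized step size, and $1/\theta$ is polylogarithmic for fixed $\alpha$.

**Assumption 2 (at radius $\rho\ge S$).** We have $0<h\le\theta^8$ and $m\ge\theta^{-7}L^{11}\rho^8\log^6m$.

### 4.2 Convergence Guarantees

Let $\xi_t$ be the perturbation at the first presentation of example $t$, and define
$$\hat\varepsilon=\inf_{f\in\mathcal F}\frac1n\sum_{t=1}^n\ell(y_tf(x_t+\xi_t)).$$

**Theorem 1 (i.i.d. streams).** *Fix $\varepsilon\ge0$. Let Assumption 1 hold with all $\mathcal D_t=\mathcal D$, and let Assumption 2 hold with $\rho=5\sqrt{S^2+hn\varepsilon}$. Run Algorithm 1 with uniform eviction. With probability at least $1-\delta$, if $\hat\varepsilon\le\varepsilon$, then for all $1\le t\le n$,*
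$$L^{0-1}_{\mathcal D}(\mathbf W^{(t)})\le\frac{1+\alpha}{\log2}\left(\hat\varepsilon+\frac{S^2}{ht}\right).$$

The choice $h=\theta^8$ gives the rate in the table, at a width that is polylogarithmic in $n$ whenever $n\varepsilon$ is. For general $\varepsilon$, take $\alpha=0.1$ and $h=\min\{\theta^8,4S^2/(n\varepsilon)\}$. Then $\rho=O(S)$, which gives the following.

**Corollary 1.** *Width $\tilde O((1+\Xi)^4L^{19}R^8)$ suffices for the following to hold with probability at least $1-\delta$: if $\hat\varepsilon\le\varepsilon$, then the last iterate satisfies*
$$L^{0-1}_{\mathcal D}(\mathbf W^{(n)})\le2\varepsilon+\tilde O\big((1+\Xi)L^2R^2/n\big).$$

**Theorem 2 (arbitrary order).** *Let Assumptions 1 and 2 hold with $\rho=3S$. Run Algorithm 1 with reservoir eviction, projecting each iterate onto the Euclidean ball of radius $3R\sqrt{L/m}$ about $\mathbf W^{(0)}$. With probability at least $1-\delta$, both statements below hold.*

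*(a) For all $1\le t\le n$,*
$$L^{0-1}_{\bar{\mathcal D}_t}(\mathbf W^{(t)})\le\frac{1+\alpha}{\log2}\inf_{f\in\mathcal F}L_{\bar{\mathcal D}_t}(f)+\theta^{-5}\left(\frac{S^2}{C}+\frac S{B+1}+\frac{S^{3/2}}{\sqrt{ht}}\right).$$

*(b) If some $f\in\mathcal F$ has $yf(x+\xi)\ge\log n$ on every presented example, then the projection never acts. If also $B\ge1$, then*
$$\frac1n\sum_{t=1}^nL^{0-1}_{\bar{\mathcal D}_t}(\mathbf W^{(t)})=O\left(\frac{S^2}{\theta^4C}+\frac{S^2}{hn}\right).$$

**Theorem 3 (lower bound).** *There is an absolute $c>0$ with the following property. Let $L=2$, with the first layer trained. Let $R\ge1/c$, $d\ge R^2$, $h\le c$, $M=\log(1+2n)$ and $\Xi=(40M-1)^2$.*

*For every $n,B,C$ there are a deterministic stream and a deterministic augmentation such that, for all sufficiently large $m$, the following event has probability at least $c$. Some $f\in\mathcal F$ has margin at least $\log n$ on every presented example, yet Algorithm 1 with reservoir eviction has*
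$$L^{0-1}_{\bar{\mathcal D}_n}(\mathbf W^{(n)})\ge\frac c{M^2}\min\left\{1,\ \frac{S^2}C+\frac S{B+1}+\frac{S^{3/2}}{\sqrt{hn}}\right\}.$$
*For uniform eviction, the same holds with right side $c$ once $n\ge c^{-1}M(C+(B+1)R^2/h)$.*

**Discussion.** On i.i.d. data, even heavy replay from a tiny buffer costs only logarithmic factors. Under arbitrary orders, the three terms reflect limited memory, interference from the new example, and the time needed to follow a changing mixture. On well-separated data, one replay sample per step suffices for a typical iterate. At a prescribed time, increasing $B$ helps until $B$ reaches about $\min\{C/S,\sqrt{ht/S}\}$, and gives no further worst-case gain.

The logarithmic powers are large and not optimized, whereas Chen et al. (2021) have no $\log n$ factor in their random-iterate rate. Like their theorem, Corollary 1 tunes the step size to the NTRF loss. Theorem 3 concerns CSSL at depth two. It is not a lower bound for all algorithms and does not address the dependence on $L$.

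**Sketch.** Uniform convergence on the buffer would leave an error of order $S^2/C$ in Theorem 1. We avoid it as follows.

- The buffer is renewed every $\tilde O(C)$ steps.
- At loss level $\epsilon$, the squared displacement over that period is $\tilde O(hC\epsilon)$.
- Uniform convergence on this small ball costs only $\tilde O(h\epsilon)$.
- An induction controls loss and displacement together, and suffix averaging passes to individual iterates.

## 5 Conclusion

CSSL generalizes at every step of an i.i.d. stream at a fast rate. With reservoir eviction it also generalizes at every step of an arbitrarily ordered stream. In that setting, its worst-case dependence on memory, replay and time is now determined up to logarithms.

## A Technical Results

**Conventions.** Constants in $O(\cdot)$ are absolute and independent of $c_1$. We may therefore use $O(\Lambda)\le1/\theta$ and $O(\theta\Lambda)\le\alpha/10$. The failure probabilities in the upper-bound proofs sum to $O(n^3(B+1))e^{-\Lambda}\le\delta$. For the analysis, we run one extra update with $\mathcal D_{n+1}=\mathcal D_n$.

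Let $q=-\ell'$. Then $0<q\le\min(1,\ell)$ and $|q'|\le q$. Hence $\ell$ and $\log\ell$ are 1-Lipschitz, and
$$\ell(z)-\ell(z+x)\ge xq(z)/2\qquad(0\le x\le\tfrac12).\tag{1}$$

We use coordinates $w=G\sqrt m(\mathbf W-\mathbf W^{(0)})$, with iterates $w_t$. The class $\mathcal F$ corresponds to a compact set $\mathcal U$ in the ball of radius $S$. For a presented example, write $A(w)=yf_{\mathbf W}(x+\xi)$. For $t\ge1$, update $t$ subtracts $h$ times the minibatch mean of $\nabla\ell(A(w_t))$.

**Lemma 1.** *Under Assumption 2, a fixed presented example is* regular *with probability at least $1-e^{-\Lambda}$ over $\mathbf W^{(0)}$. This means that for all $\|w\|,\|u\|\le\rho$,*
$$|A(0)|\le S\sqrt\Lambda,\qquad\|\nabla A(w)\|\le1,\qquad|A(u)-A(w)-\langle\nabla A(w),u-w\rangle|\le\theta/8.$$

The presented examples are independent of $\mathbf W^{(0)}$, so we may work on the event that all of them are regular. In particular, $\|w_1\|\le h$. By Markov's inequality, we may also assume that irregular examples have mass at most $1/n$ under each augmented $\bar{\mathcal D}_t$.

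Define $a(w)=A(0)+\langle\nabla A(0),w\rangle$ for regular examples, and $a(w)=0$ otherwise. Append a coordinate whose feature is always one, and let $\chi$ be $\theta$ times its unit vector. Then $a(w+j\chi)=a(w)+j\theta$, and all features have norm at most two.

We use three averages of $\ell(a(w))$:

- $\mathcal L_t(w)$, over $\bar{\mathcal D}_t$ and augmentation;
- $\bar{\mathcal L}_t(w)$, over $\mathcal R_t$ and augmentation;
- $\hat{\mathcal L}_t(w)$, over the presented examples of update $t$.

By regularity, whenever $\|w\|\le\rho$,
$$L^{0-1}_{\bar{\mathcal D}_t}(\mathbf W)\le\frac{e^\theta\mathcal L_t(w)}{\log2}+\frac1n,\qquad\min_{\mathcal U}\mathcal L_t\le\inf_{\mathcal F}L_{\bar{\mathcal D}_t}+\frac1n.\tag{2}$$

**Lemma 2.** *If $t\ge1$ and $\|w_t\|,\|u\|\le\rho$, then, with or without projection onto the ball of radius $\rho$,*
$$\|w_{t+1}-u\|^2\le\|w_t-u\|^2-2h\big[\hat{\mathcal L}_t(w_t+\chi)-\hat{\mathcal L}_t(u)\big].$$

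**Lemma 3.** *If $D\ge1$, $|z-z'|\le D$ and $0\le\lambda\le\theta/(2D^2)$, then*
$$e^{-\lambda(\ell(z)-\ell(z'))}\le1-\lambda\big(\ell(z+\theta)-\ell(z'-\theta)\big).$$

**Lemma 4.** *Let $Z_1,\dots,Z_N$, with $N\le n$, satisfy $\mathbb E\prod_i\psi(Z_i)\le(\mathbb E_P\psi)^N$ for all bounded $\psi\ge0$. Consider any fixed affine margins $a(w)$ with features of norm at most two. Let $\mathcal L$ and $\bar{\mathcal L}$ be the losses under $P$ and on the sample, both averaged over augmentation, and put $\Delta=\bar{\mathcal L}-\mathcal L$.*

*Fix a ball of radius $r\ge1$. Each statement below holds with probability at least $1-e^{-\Lambda}$, for all $w,w'$ in the ball.*

*(i) If all losses on the ball are at most $2r\Lambda$, then $|\Delta(w)|\le O(\theta)\mathcal L(w)+O(r^2/(\theta^4N))$.*

*(ii) With no bound on the losses, $|\Delta(w)-\Delta(w')|\le O(\theta)(\mathcal L(w)+\mathcal L(w'))+O(r^2/(\theta^4N))$.*

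Finally, if $Q_s$ denotes the mean of numbers $g_s,\dots,g_T$, then
$$Q_{s+1}-Q_s=\frac{Q_s-g_s}{T-s}.\tag{3}$$

## B Proofs

### B.1 Proof of Theorem 1

**Setup.** Put $\tau=\lceil3C\Lambda\rceil$. An example with index at most $t-\tau$ must survive at least $\tau-C\ge(C+1)\Lambda$ evictions to lie in $\mathcal R_t$. This has probability at most $e^{-\Lambda}$. We condition on $\mathbf W^{(0)}$ and on eviction choices for which no such example survives.

Let $\mathcal G_t$ be generated by the first $t$ examples and updates $0,\dots,t-1$. It is trivial for $t\le0$. Given $\mathcal G_{t-\tau}$, the buffer $\mathcal R_t$ is an i.i.d. sample.

Write $\mathcal L=\mathcal L_t$ and $\Delta_t=\bar{\mathcal L}_t-\mathcal L$. Let $u^*$ minimize $\mathcal L$ over $\mathcal U$, and set
$$\epsilon_t=\mathcal L(u^*)+\frac{S^2}{ht}.$$
Then $\epsilon_t$ is nonincreasing and $t\epsilon_t$ is nondecreasing. Lemma 4(i), applied to the $n$ first presentations with $r=S$, gives
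$$\mathcal L(u^*)\le(1+O(\theta))\hat\varepsilon+O(S^2/(\theta^4n)).\tag{4}$$

Suppose $\hat\varepsilon\le\varepsilon$. We prove by induction on $T$ that, for all $1\le s\le t\le T$,
$$\mathcal L(w_t)\le4\epsilon_t,\qquad\|w_t-u^*\|^2\le4ht\epsilon_t,\qquad\|w_t-w_s\|^2\le10h\big((t-s)\epsilon_s+\theta^{-3}\big).\tag{H}$$
The case $T=1$ follows from $\|w_1-u^*\|\le S+h$ and Lipschitz continuity. By (4), $hn\epsilon_n\le2(S^2+hn\varepsilon)$, so (H) implies $\|w_t\|\le\rho$.

Assume (H) at $T\le n$. We consider windows $[s,T]$ with a comparator $u$ and a budget $V$, of two kinds:

- $u=w_s$ and $V=(T-s+1)\epsilon_s$, for any $s\le T$;
- $s=1$, $u=u^*$ and $V=\sum_{t\le T}\epsilon_t$, so that $T\epsilon_T\le V\le\Lambda T\epsilon_T$.

Sums below run over the window. In both cases $\sum\epsilon_t\le V$ and $\sum\mathcal L(u)\le4V$. Put $D=1+7\sqrt{hV}$ and $\lambda=\theta/(2D^2)$.

In Steps 1 and 3, each summand compares two points. We multiply it by the predictable indicator that these points are within distance $D/2$. The concentration events are therefore defined without assuming (H), and under (H) every indicator equals one.

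**Step 1: minibatches.** Given $\mathcal G_t$, the mean of $\hat{\mathcal L}_t$ is $\mathcal L+\beta\Delta_t$, where $\beta=B/(B+1)$. Apply Jensen's inequality within the minibatch and then Lemma 3. This yields an exponential supermartingale, so with probability at least $1-e^{-\Lambda}$,
$$\sum\big[\hat{\mathcal L}_t(w_t+\chi)-\hat{\mathcal L}_t(u)\big]\ge\sum\big[(\mathcal L+\beta\Delta_t)(w_t+2\chi)-(\mathcal L+\beta\Delta_t)(u-\chi)\big]-\frac\Lambda\lambda.\tag{5}$$

**Step 2: replacing iterates by older ones.** Let $v_t=w_{t-\tau}$ if $t\ge2\tau$, and $v_t=u^*$ otherwise. Then $v_t$ is $\mathcal G_{t-\tau}$-measurable and $\mathcal L(v_t)\le8\epsilon_t$. We claim that for $\max(1,t-\tau)\le j\le t\le T$,
$$\begin{aligned}\Delta_t(w_j+2\chi)&\ge\Delta_t(v_t+3\chi)-O(\theta)\epsilon_j,\\ \Delta_t(w_j-\chi)&\le\Delta_t(v_t-2\chi)+O(\theta)\epsilon_j.\end{aligned}\tag{6}$$

Set $r_t^2=\theta^5N_t\epsilon_t$. Since $\min(t,2\tau)=O(\Lambda N_t)$ and $h\le\theta^8$, (H) gives
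$$\|w_j-v_t\|^2\le O(h)(\Lambda N_t\epsilon_t+\theta^{-3})\le\theta^2\max(r_t^2,1).$$

If $r_t\ge1$, all points in (6) lie within $r_t$ of $v_t$. Lemma 4(ii) on this ball, conditionally on $\mathcal G_{t-\tau}$, proves (6), because $r_t^2/(\theta^4N_t)=\theta\epsilon_t$.

If $r_t<1$, then $|a(w_j)-a(v_t)|\le\theta$ for every example. Monotonicity of $\ell$ gives
$$\bar{\mathcal L}_t(w_j+2\chi)\ge\bar{\mathcal L}_t(v_t+3\chi),\qquad\bar{\mathcal L}_t(w_j-\chi)\le\bar{\mathcal L}_t(v_t-2\chi).$$
The corresponding population losses differ by $O(\theta)\mathcal L(v_t)$, which again proves (6).

**Step 3: delayed concentration.** Let $u_t=u$ if the window is of the second kind or $s\le t-\tau$. Otherwise let $u_t=v_t-\chi$. Then $u_t$ is $\mathcal G_{t-\tau}$-measurable, and (6) gives
$$\sum[\Delta_t(w_t+2\chi)-\Delta_t(u-\chi)]\ge\sum[\Delta_t(v_t+3\chi)-\Delta_t(u_t-\chi)]-O(\theta V).\tag{7}$$

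The points $v_t+3\chi$ and $u_t-\chi$ are within $D/2$ by (H). The only case needing comment is $v_t=u^*$, $u_t=w_s$. There $s<\tau\le t-s$, so $\|u^*-w_s\|^2\le4hs\epsilon_s\le4hV$.

Fix a residue class modulo $\tau$ in the window, with first element $t_0$. Given $\mathcal G_{t-\tau}$, the quantity
$$X_t=\bar{\mathcal L}_t(v_t+3\chi)-\bar{\mathcal L}_t(u_t-\chi)$$
is a mean of $N_t\ge N_{t_0}$ independent terms. Jensen's inequality over augmentation and Lemma 3 with parameter $\lambda N_{t_0}/N_t$ give
$$\mathbb E\big[e^{-\lambda N_{t_0}X_t}\mid\mathcal G_{t-\tau}\big]\le\exp\big(-\lambda N_{t_0}[\mathcal L(v_t+4\chi)-\mathcal L(u_t-2\chi)]\big).$$
Thus, with probability at least $1-e^{-\Lambda}$, the sum of $X_t$ over the class falls short of the sum of the brackets by at most $\Lambda/(\lambda N_{t_0})$.

There are at most $\tau$ first elements and they are distinct. Hence $\sum_{t_0}1/N_{t_0}\le1+\log n+\tau/C=O(\Lambda)$. Shifts by $O(1)\chi$ change population losses by factors $1+O(\theta)$. The right side of (7) is therefore at least $-O(\theta V+\Lambda^2/\lambda)$.

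Now $\Lambda^2/\lambda=O(\theta^{-2}(1+hV))$. Combining (5) and (7) with Lemma 2, we obtain
$$\|w_{T+1}-u\|^2+2h\sum[\mathcal L(w_t)-\mathcal L(u)]\le\|w_s-u\|^2+O(h)(\theta V+\theta^{-2}).\tag{8}$$

**Step 4: closing the induction.** For $u=w_s$, (8) gives $\|w_{T+1}-w_s\|^2\le10h(V+\theta^{-3})$. This is the third part of (H) at $T+1$.

Let $Q_s$ be the mean of $\mathcal L(w_s),\dots,\mathcal L(w_T)$. For $u=u^*$, use $\|w_1-u^*\|^2\le2S^2$ and $\theta^{-2}\le\theta T\epsilon_T$ in (8) to get
$$\|w_{T+1}-u^*\|^2+2hTQ_1\le2hT(1+O(\theta\Lambda))\epsilon_T.$$
This proves the second part of (H), and also $Q_1\le(1+O(\theta\Lambda))\epsilon_T$.

Next, $Q_s-\mathcal L(w_s)\le O(\theta)\epsilon_s$ for every $s\le T$. If $(T-s+1)\epsilon_s\ge\theta^{-3}$, this follows from (8). Otherwise (H) puts all of $w_s,\dots,w_T$ within $\theta$ of $w_s$, and it follows because $\log\ell$ is Lipschitz. By (3),
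$$\mathcal L(w_T)\le Q_1+O(\theta)\sum_{s<T}\frac{\epsilon_s}{T-s}\le(1+O(\theta\Lambda))\epsilon_T,\tag{9}$$
where we used $\sum_{s<T}\frac1{s(T-s)}\le2\Lambda/T$.

Since $\|w_{T+1}-w_T\|\le h$ and $\epsilon_T\le2\epsilon_{T+1}$, we get $\mathcal L(w_{T+1})\le e^h\mathcal L(w_T)\le4\epsilon_{T+1}$. This completes the induction. Inequalities (2), (4) and (9) prove the theorem. ∎

### B.2 Proof of Theorem 2

Condition on $\mathbf W^{(0)}$. The buffer indices form a uniform subset independent of the data. Maclaurin's inequality therefore gives the hypothesis of Lemma 4 for $\mathcal R_t$, with $P=\bar{\mathcal D}_t$. Losses are at most $S\Lambda$ on the ball $\|w\|\le4S$. On this ball, for all $t$,
$$|\bar{\mathcal L}_t(w)-\mathcal L_t(w)|\le O(\theta)\mathcal L_t(w)+O(S^2/(\theta^4N_t)).\tag{10}$$

**(a)** Fix $T$, let $u^*$ minimize $\mathcal L_T$ over $\mathcal U$, and put $k=\lceil\sqrt{ST/h}\rceil$. If $B=0$ or $k>T/2$, the claimed bound exceeds one. Otherwise, let $T-k<s\le t\le T$ and $w\in\{u^*,w_s,w_t+\chi\}$. We have three estimates.

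- By Bernstein's inequality conditionally on the past, the mean loss of $w$ on the $B$ replayed examples differs from $\bar{\mathcal L}_t(w)$ by at most $\theta\bar{\mathcal L}_t(w)+O(S\Lambda^2/(\theta B))$.
- Including the new example changes this mean by at most $S\Lambda/(B+1)$.
- The total variation distance between $\bar{\mathcal D}_t$ and $\bar{\mathcal D}_T$ is at most $k/T$, so $|\mathcal L_t(w)-\mathcal L_T(w)|\le S\Lambda k/T$.

Together with (10), they give
$$|\hat{\mathcal L}_t(w)-\mathcal L_T(w)|\le O(\theta)\mathcal L_T(w)+O(b),\qquad b=\theta^{-4}\left(\frac{S^2}C+\frac{S^2}T+\frac S{B+1}+\frac{Sk}T\right).$$

Let $Q_s$ be the mean of $\mathcal L_T(w_s),\dots,\mathcal L_T(w_T)$. Summing Lemma 2 with $u=u^*$ and with $u=w_s$ gives, respectively,
$$Q_{T-k+1}\le(1+O(\theta))\mathcal L_T(u^*)+O\Big(b+\frac{S^2}{hk}\Big),\qquad Q_s-\mathcal L_T(w_s)\le O(\theta)Q_s+O(b).$$
Iterating (3) and using $\sum_{s<T}1/(T-s)\le\Lambda$ yields
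$$\mathcal L_T(w_T)\le(1+O(\theta\Lambda))\mathcal L_T(u^*)+O\Big(\Lambda b+\frac{S^2}{hk}\Big).$$
Each of $S^2/T$, $Sk/T$ and $S^2/(hk)$ is $O(S^{3/2}/\sqrt{hT})$. Now apply (2).

**(b)** Let $u\in\mathcal U$ represent $f$, so that $\hat{\mathcal L}_t(u)\le1/n$ for $t<n$. By induction, Lemma 2 gives $\|w_t-u\|^2\le(S+h)^2+2h<4S^2$ before each projection. Hence the projection never acts. The same summation gives
$$\sum_{1\le t<n}\hat{\mathcal L}_t(w_t+\chi)\le2S^2/h.$$

These summands lie in $[0,S\Lambda]$. For $B\ge1$, their conditional means are at least $\bar{\mathcal L}_t(w_t)/4$. The exponential supermartingale based on $e^{-x}\le1-x/2$ for $x\in[0,1]$ therefore gives
$$\sum_{1\le t<n}\bar{\mathcal L}_t(w_t)=O(S^2/h+S\Lambda^2)=O(S^2/h).$$
Apply (10), the bound $\sum_t1/N_t\le n/C+\Lambda$, and (2). The iterate $t=n$ adds at most $1/n$ to the average. ∎

### B.3 Proof of Theorem 3

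**Inputs.** Let $K=40M$, and let the augmentation be $x\mapsto Kx$. Put $J=\lfloor c'R^2\rfloor$ for a small absolute $c'$. Then $J=\Theta(S^2/M^2)$. By decreasing $c$, we may assume that $J$ exceeds any given absolute constant. With $e_i$ the standard basis, we use three kinds of examples:

- *targets* $(e_i,+1)$, for $1\le i\le J$;
- a *filler* $(e_{J+1},+1)$;
- an *attacker* $(J^{-1/2}\sum_{i\le J}e_i,-1)$.

**Large width.** We use the tangent kernel limit (Jacot et al., 2018), which is elementary here. For unit vectors, the law of large numbers gives
$$\frac1m\langle\nabla f(Kx),\nabla f(Kx')\rangle\to\frac{K^2}2\kappa(\langle x,x'\rangle),\qquad\kappa(s)=s\Big(1-\frac{\arccos s}{\pi}\Big).$$
Fix all parameters except $m$, so that $\eta=O(1/m)$. With probability tending to one, all entries of $W_2$ are $O(\sqrt{\log m/m})$, and each row of $W_1$ moves by $O(\sqrt{\log m}/m)$ during training. Initial preactivations have variance $2K^2/m$. The units that change activation on our finitely many inputs therefore carry a vanishing share of $\|W_2\|^2$.

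Consequently, up to errors tending to zero in probability, the margins follow a kernel recursion. Presenting $(x,y)$ at margin $a$ adds
$$\frac{h'}{B+1}\,q(a)\,yy'\kappa(\langle x,x'\rangle)$$
to the margin of $(x',y')$. Here $h'=hK^2/(2G^2)$, so $h'=\Theta(h)$ and $h'\le h$. It suffices to exhibit margins below $-M$ in this recursion.

Put $\kappa_0=\kappa(J^{-1/2})$. Then $\frac14\le J\kappa_0^2\le\frac13$. Since $\kappa(0)=0$, the only interactions between distinct inputs are between the attacker and the targets.

**Initialization.** Let $b_0,b_1,\dots,b_{J+1}$ be the initial margins, with $b_0$ that of the attacker. In the limit they are jointly Gaussian with variance $K^2$. The target margins have pairwise correlation $1/\pi$, so each is a common Gaussian plus an independent one.

Call target $i$ *low* if $b_i<-40M$. With probability bounded below by an absolute constant, at least $7/8$ of the targets are low. To see this, condition on the common component being sufficiently negative and apply Markov's inequality. By Markov's inequality again, we may also require $|b_0|\le M\sqrt J$ and $\|b\|^2=O(M^2J)$.

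The limiting normalized Gram matrix has eigenvalues at least $1-\sqrt J\kappa_0>0.4$. Thus a displacement of norm $O(M\sqrt J/(K\sqrt m))$ makes all NTRF margins equal to $M\ge\log n$. For small $c'$ this norm is at most $R/\sqrt m$, which gives the required $f$. These events are independent of the replay and eviction choices.

**Short streams.** Suppose $h'n\le MJ$. Cycle through $j=\min(J,n)$ targets, and apply the preceding argument to them. The total increase in their margins is at most $h'n\le Mj$. So at most $j/8+j/39<j/6$ targets end with margin at least $-M$. Each appears at most $2n/j$ times, and the error is at least $2/3$. From now on, assume $h'n>MJ$.

**The stream.** The last $k\le n/2$ examples are attackers. They are preceded by $\nu$ copies of each target, padded with fillers. We choose $k$ and $\nu$ below.

Give each presentation weight $1/(B+1)$. Let $X$ and $X_i$ be the total weights of the attacker and of target $i$ in the last $k$ updates. Call $i$ *defended* if $h'X_i>M$. Put $X_*=13M\sqrt J/h'$, and note that $X_*<13n/\sqrt J$.

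*Claim. If $X\ge X_*$ and at most $J/8$ targets are defended, then at least $J/4$ targets end with margin below $-M$.*

The margin of target $i$ is $b_i+p_i-z$. Here $p_i$ is the contribution of its own presentations and $z$ is that of the attacker. Both are nonnegative and nondecreasing. The attacker's margin $a_0$ satisfies
$$\kappa_0a_0=\kappa_0b_0+z-\kappa_0^2\sum_ip_i.$$

Before the attack, $z=0$, and one update raises $p_i$ by at most $\min(1,e^{-b_i-p_i})$. It therefore raises $e^{b_i+p_i}$ by at most two. A low target thus has $b_i+p_i\le M$ when the attack starts. If it is undefended, then $b_i+p_i\le2M$ at the end.

Suppose the claim fails. Then more than $J/2$ low, undefended targets end with margin at least $-M$. This forces $z\le3M$ at the end. It also forces $p_i\ge39M$ at the end for these targets, and hence $p_i\ge38M$ throughout the attack. So throughout the attack,
$$\kappa_0a_0\le M+3M-\tfrac{19}4M<0.$$
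Then $q(a_0)\ge\frac12$, so finally $z\ge\kappa_0h'X/2\ge13M/4$. This contradiction proves the claim.

**Choice of $k$.** Let $k=\min(k_1,k_2)$, where
$$k_1=\lceil(B+1)X_*\rceil,\qquad k_2=\big\lceil\max\{8\sqrt{X_*n},\ n/(4C)\}\big\rceil\le n/2.$$
If $k=k_1$, the new examples alone give $X\ge X_*$.

Otherwise $B\ge1$. Let $X'$ be the replayed part of $X$, and let $\pi_t$ be the fraction of attackers in $\mathcal R_t$, for $n-k\le t<n$. Then $\mathbb E\pi_t=(t-n+k)/t\le k/n$, and
$$\mathbb EX'\ge\tfrac12\sum_t\mathbb E\pi_t\ge k^2/(8n)\ge8X_*.$$
Since $1/N_t\le4k/n$, the hypergeometric variance bound gives $\mathbb E\pi_t^2\le5k^2/n^2$. The replay draws are independent given the buffers, so
$$\mathbb EX'^2\le5k^4/n^2+\mathbb EX'\le321(\mathbb EX')^2.$$
By the Paley–Zygmund inequality, $X\ge X_*$ with probability at least $p:=1/1284$.

**Choice of $\nu$.** We have $\mathbb EX_i\le2k\nu/n$. Also, $X_i>0$ requires a copy of target $i$ in $\mathcal R_{n-k}$, which has probability at most $2\nu C/n$. Hence $i$ is defended with probability at most $2\nu\min(h'k,C)/n$. Take
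$$\nu=\left\lfloor\min\left\{\frac{pn}{32\min(h'k,C)},\ \frac n{2J}\right\}\right\rfloor.$$
This is at least one, because $h'$ is small and $J<h'n$. By Markov's inequality, more than $J/8$ targets are defended with probability at most $p/2$.

The claim thus applies with probability at least $p/2$. The error is then at least
$$\frac{\nu J}{4n}=\Omega\left(\min\Big\{1,\ \frac J{h'k_1}+\frac J{h'k_2}+\frac JC\Big\}\right).$$
Here $J/(h'k_1)=\Omega(\sqrt J/(M(B+1)))$. If the first term attains the maximum in $k_2$, then $J/(h'k_2)=\Omega(J^{3/4}/\sqrt{Mh'n})$. If the second does, then $J/C\ge32J\sqrt{X_*/n}$ obeys that same bound. Substituting $J=\Theta(S^2/M^2)$ proves the reservoir statement.

**Uniform eviction.** Begin with $\lfloor n/(3J)\rfloor$ copies of each target, end with $k=\lfloor n/3\rfloor$ attackers, and put fillers between them. The condition on $n$ gives $X\ge k/(B+1)\ge X_*$. The probability that any target survives in the buffer until the attack is at most $n\exp(-(n/3-C)/(C+1))\le\frac12$. If none survives, no target is defended, and the claim gives constant error. ∎

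### B.4 Proof of Lemma 1

We use Lemmas 4.1 and B.3 of Cao and Gu (2019). Fix a unit input and a radius $\omega\le cL^{-6}\log^{-3}m$, for a small absolute $c$. With probability at least $1-O(L^2)e^{-\Omega(m\omega^{2/3}L)}$, the following holds for all $\mathbf W,\mathbf W'$ whose layers are within Frobenius distance $\omega$ of initialization. Every layer has $\|\nabla_{W_l}f_{\mathbf W}\|_F=O(\sqrt m)$, and
$$|f_{\mathbf W'}-f_{\mathbf W}-\langle\nabla f_{\mathbf W},\mathbf W'-\mathbf W\rangle|\le O\big(\omega^{1/3}L^2\sqrt{m\log m}\big)\sum_l\|W'_l-W_l\|_2.$$

Take $\omega=\rho/(G\sqrt m)\ge m^{-1/2}$. Assumption 2 makes this radius admissible and the failure probability at most $e^{-\Lambda}/2$. By positive homogeneity, passing to $x+\xi$ multiplies both bounds by at most $\sqrt{2(1+\Xi)}$. The choice of $c_0$ then gives $\|\nabla A\|\le1$.

On our Euclidean ball, $\sum_l\|W_l'-W_l\|_2\le2\sqrt L\,\omega$. The sixth power of the linearization error is therefore
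$$O(L^{11}\rho^8\log^3(m)/m)=O(\theta^7)\le(\theta/8)^6.$$

Finally, given the hidden layers, $A(0)$ is a centered Gaussian with variance $\|\nabla_{W_L}f\|^2/m$. This variance depends only on the hidden layers and is $O(1+\Xi)$ on the event above. A Gaussian tail bound gives $|A(0)|\le S\sqrt\Lambda$ with further failure probability at most $e^{-\Lambda}/2$. ∎

### B.5 Proof of Lemma 2

For one presented example, write $A=A(w_t)$ and $g=-q(A)\nabla A(w_t)$. Regularity and convexity give
$$\langle g,w_t-u\rangle\ge q(A)\big(a(u)-A-\theta/4\big)\ge\ell(A)-\ell(a(u))-\theta q(A)/4.$$
Also $\|g\|^2\le q(A)$. By (1) and $A\le a(w_t)+\theta/8$,
$$\ell(A)-(\theta/4+h/2)q(A)\ge\ell(A+3\theta/4)\ge\ell(a(w_t)+\theta).$$
Expand the squared distance after the update, and bound the squared norm of the mean gradient by the mean of the squared norms. This gives the claim. Projection cannot increase the distance to $u$. ∎

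### B.6 Proof of Lemma 3

Let $Y=\ell(z)-\ell(z')$. Then $|Y|\le D\max(q(z),q(z'))$, so $|\lambda Y|\le1$. By (1) and convexity,
$$\lambda Y^2\le\tfrac\theta2\big(q(z)+q(z')\big)\le[\ell(z)-\ell(z+\theta)]+[\ell(z'-\theta)-\ell(z')].$$
Substitute this into $e^{-\lambda Y}\le1-\lambda Y+\lambda^2Y^2$. ∎

### B.7 Proof of Lemma 4

Let $v$ be the center of the ball.

**(i)** Put $s_j=e^{j\theta}/N$ for $j=0,\dots,I$, where $I$ is the first index with $s_I\ge2r\Lambda$. Let $\gamma_j=\ell^{-1}(s_j)$. Since $\ell$ and $\log\ell$ are 1-Lipschitz,
$$\mu_j:=\gamma_j-\gamma_{j+1}\ge\theta\max(1,s_j).$$
Let $P_j(w)$ and $\bar P_j(w)$ be the probabilities of $a(w)\le\gamma_j$ under $P$ and on the sample, both including augmentation.

Fix $j<I$. Let $\psi(w,Z)$ be the probability over augmentation that $a(w)\le(\gamma_j+\gamma_{j+1})/2$. For fixed $w$ and $\lambda=\pm\theta$, the hypothesis on the sample gives
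$$\mathbb E\exp\Big(\lambda\sum_i\psi(w,Z_i)-N(e^\lambda-1)\mathbb E_P\psi(w,Z)\Big)\le1.$$
Integrate over the prior $\mathcal N(v,\varsigma^2\mathrm{Id})$, where $\varsigma=\mu_j/(4\sqrt{2\Lambda})$, and apply Markov's inequality. Then change measure by the Donsker–Varadhan inequality to $Q=\mathcal N(w,\varsigma^2\mathrm{Id})$. With probability at least $1-e^{-2\Lambda-r}$, for every $w$ in the ball,
$$\frac\lambda N\sum_i\mathbb E_Q\psi(\cdot,Z_i)\le(e^\lambda-1)\mathbb E_Q\mathbb E_P\psi+\frac{16\Lambda r^2/\mu_j^2+2\Lambda+r}N.$$

Under $Q$, a margin moves by more than $\mu_j/2$ in a given direction with probability at most $e^{-\Lambda}\le1/N$. The two signs of $\lambda$ therefore yield
$$\bar P_{j+1}\le e^\theta P_j+E_j,\qquad\bar P_j\ge e^{-\theta}P_{j+1}-E_j,\qquad E_j=O\Big(\frac{\Lambda r^2/\mu_j^2+\Lambda+r}{\theta N}\Big).$$
Since $I=O((\Lambda+r)/\theta)$, these hold for all $j$ with probability at least $1-e^{-\Lambda}$.

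Let $d_j=s_{j+1}-s_j$. For $0\le x\le2r\Lambda$,
$$e^{-\theta}x-\frac1N\le\sum_jd_j\mathbf 1\{x\ge s_{j+1}\}\le\sum_jd_j\mathbf 1\{x\ge s_j\}\le e^\theta x.$$
Summing the preceding bounds with weights $d_j$ gives
$$|\Delta(w)|\le O(\theta)\mathcal L(w)+O\Big(\frac1N+\sum_jd_jE_j\Big).$$
Geometric summation gives $\sum_jd_j/\mu_j^2=O(\theta^{-2})$ and $\sum_jd_j=O(r\Lambda)$. Hence $\sum_jd_jE_j=O(r^2/(\theta^4N))$.

**(ii)** For each augmented example, replace $a(w)$ by
$$a'(w)=a(w)+\max\{0,\,-a(v)-2r-\Lambda\}.$$
The new losses are no larger than the old ones, and are at most $4r+\Lambda+1\le2r\Lambda$ on the ball.

When the added offset is positive, both margins are at most $-\Lambda$ throughout the ball, and there $|\ell(z)+z|\le e^{-\Lambda}$. So the replacement changes $\Delta(w)-\Delta(w')$ by $O(e^{-\Lambda})=O(1/N)$. Applying (i) to the new margins at $w$ and at $w'$ completes the proof. ∎
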